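# On the Number of State-Dependent Decay Rates in High-Order Control Barrier Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** High-order control barrier functions enforce a constraint of relative degree $r$ through the recursion $h_i=\dot h_{i-1}+\alpha_i(h_{i-1})$. Where the relative degree vanishes, the final inequality can be infeasible. For $r=2$, optimal decay repairs this by multiplying the last class-$\mathcal K^e$ function by a state-dependent rate. This paper determines how far that repair extends. We consider a chain of $r\ge2$ integrators with unbounded inputs, a compact position constraint whose critical points are interior and nondegenerate, and smooth recursions whose $i$th rate is a positive function of the position and its first $i-1$ derivatives. The least number of nonconstant rates that gives feasibility is exactly $\max\{1,r-3\}$ if all critical points are local maxima, and $r-1$ otherwise. In this setting, optimizing only the last rate fails for every $r\ge3$. A single rate at the second level suffices for a ball up to $r=4$, but no single rate suffices for $r\ge5$. When the position has dimension at least two, the minimum is attained with a control invariant set.

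## I. Introduction

Control barrier functions (CBFs) [1] turn a safety requirement into an affine inequality on the input. When the constraint $\psi\ge0$ has relative degree $r\ge2$, exponential and high-order CBFs (HOCBFs) [2]–[4] obtain this inequality by differentiating $r$ times and adding a class-$\mathcal K^e$ term at each level.

Bounded workspaces are a difficulty for this procedure. A function describing one has an interior maximum, where the input drops out of the inequality. For the double integrator with $\psi=1-y^2$, no class-$\mathcal K^e$ functions restore feasibility [5, Ex. 5], [6, Ex. 1], [7, Ex. 7]. Known remedies flatten the constraint [4], split it [8], or replace the recursion [6], [7], [9].

Optimal decay keeps both the constraint and the recursion, and lets the decay rate in the last inequality vary with the state. It was studied by Zeng et al. [10] and formalized by Ong, Cohen, Molnar, and Ames [11]. Their optimal-decay HOCBFs (OD-HOCBFs) resolve the double integrator example, for which they also suggest a predefined rate that is quadratic in the velocity. Their high-order results concern $r=2$. Gessow et al. [12] state the optimal-decay condition for arbitrary $r$ and for matrix constraints, and prove invariance when it holds. Adaptive schemes [13], [14] vary the gains at several levels through auxiliary dynamics. To our knowledge, it has not been determined how many levels need a state-dependent rate, or which ones.

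In this paper, we answer both questions for integrator chains with unbounded inputs and compact constraints with nondegenerate interior critical points. We allow smooth class-$\mathcal K^e$ functions, and positive rates that have the same arguments as the barrier they multiply. Level 1 never needs a state-dependent rate. Level 2 and all levels from 5 onward always do. Levels 3 and 4 need one exactly when $\psi$ has a critical point other than a local maximum in the constraint set. We first prove the lower bounds, which use only one critical point. We then give matching constructions, including an explicit polynomial rate that handles jerk and snap control in a ball by itself. Finally, we relate the count to the topology of the workspace.

## II. Preliminaries

Throughout, smooth means $C^\infty$, and $\mathcal K^e$ is the set of continuous, strictly increasing functions $\alpha:\mathbb R\to\mathbb R$ with $\alpha(0)=0$.

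**System and Constraint:** Consider the integrator chain:
$$\mathbf y^{(r)}=\mathbf u,\qquad \mathbf y,\mathbf u\in\mathbb R^m,\quad r\ge2. \tag{1}$$
We write $\mathbf z_k=\mathbf y^{(k)}$, so that the state is $\mathbf x=(\mathbf z_0,\dots,\mathbf z_{r-1})$ and the input is $\mathbf z_r$. The time derivative is the operator $D=\sum_{k\ge0}\mathbf z_{k+1}^\top\partial/\partial\mathbf z_k$. Given a smooth $\psi:\mathbb R^m\to\mathbb R$, the position must remain in $\mathcal Y=\{\mathbf y\mid\psi(\mathbf y)\ge0\}$.

**Assumption 1** *(Nondegenerate Constraint):* The set $\mathcal Y$ is nonempty and compact. At each critical point of $\psi$ in $\mathcal Y$, we have $\psi>0$ and $\nabla^2\psi$ is invertible.

Under this assumption there are finitely many critical points in $\mathcal Y$, and at least one is a maximum.

**Definition 1** *(Safe Set):* A set $\mathcal C\subseteq\{\mathbf x\mid\mathbf z_0\in\mathcal Y\}$ is a **safe set** if, from each of its states, some input produces a trajectory that exists and stays in $\mathcal C$ for all $t\ge0$.

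**HOCBFs with Decay Rates:** We study the recursion:
$$h_0=\psi(\mathbf z_0),\qquad h_i=Dh_{i-1}+\theta_i(\mathbf z_0,\dots,\mathbf z_{i-1})\,\alpha_i(h_{i-1}), \tag{2}$$
for $i=1,\dots,r$, where $\alpha_i\in\mathcal K^e$ and $\theta_i>0$ is the **decay rate at level $i$**. For $i<r$, both $\alpha_i$ and $\theta_i$ are smooth. No regularity is required of $\theta_r$. By induction:
$$h_i=\nabla\psi(\mathbf z_0)^\top\mathbf z_i+\big(\text{a function of }\mathbf z_0,\dots,\mathbf z_{i-1}\big). \tag{3}$$
Thus the input enters $h_r$ exactly as it does for a standard HOCBF. The candidate safe set is $\mathcal C=\{\mathbf x\mid h_0,\dots,h_{r-1}\ge0\}$.

**Definition 2** *(Valid Recursion):* The recursion (2) is **valid** if $\sup_{\mathbf u}h_r(\mathbf x,\mathbf u)>0$ for all $\mathbf x\in\mathcal C$.

By (3), this is equivalent to:
$$\mathbf x\in\mathcal C\ \wedge\ \nabla\psi(\mathbf z_0)=\mathbf 0\implies h_r>0. \tag{4}$$
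Standard HOCBFs have constant rates. The OD-HOCBF condition ([11, Def. 8], and the scalar case of [12, Def. 9]) says that (2) is valid with $\theta_1=\dots=\theta_{r-1}=1$ and some $\theta_r$.

Our constructions will have the following standard properties, cf. [11, Prop. 2].

**Lemma 1.** *Let all rates be smooth and $\alpha_i(s)=\gamma s$ with $\gamma>0$. A trajectory that starts in $\mathcal C$ and satisfies $h_r\ge0$ remains in $\mathcal C$ while it exists. If (2) is valid and $\mathbf k_{\rm d}$ is locally Lipschitz, then the safety filter*
$$\mathbf k(\mathbf x)=\operatorname*{argmin}_{\mathbf u}\|\mathbf u-\mathbf k_{\rm d}(\mathbf x)\|^2\quad\text{s.t.}\quad h_r(\mathbf x,\mathbf u)\ge0$$
*is defined and locally Lipschitz on a neighborhood of $\mathcal C$.*

*Proof.* For the first claim, apply variation of constants to:
$$\dot h_{i-1}=-\gamma\theta_ih_{i-1}+h_i,\qquad i=r,\dots,1. \tag{5}$$
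Where $\nabla\psi\ne\mathbf 0$, we have $\mathbf k=\mathbf k_{\rm d}+\max\{0,-h_r(\mathbf x,\mathbf k_{\rm d})\}\nabla\psi/\|\nabla\psi\|^2$. Near any other point of $\mathcal C$, (4) gives $\mathbf k=\mathbf k_{\rm d}$. ∎

## III. Necessary Decay Rates

This section does not use Assumption 1. We fix a valid recursion and a critical point $\mathbf y^*$ with $\psi(\mathbf y^*)>0$ and nonzero Hessian.

### A. Reduction to a Line

Choose $\mathbf d$ with $\eta:=\mathbf d^\top\nabla^2\psi(\mathbf y^*)\mathbf d\in\{-1,1\}$. Substitute $\mathbf z_0=\mathbf y^*+z_0\mathbf d$ and $\mathbf z_k=z_k\mathbf d$ for $k\ge1$. This substitution commutes with $D$, so it yields a scalar recursion (2) with:
$$\psi(0)>0,\qquad\psi'(0)=0,\qquad\psi''(0)=\eta.$$
Let $q_i(z_1,\dots,z_{i-1})$ be the restriction of $h_i$ to $z_0=0$. The only consequence of validity that we use is:
$$q_1,\dots,q_{r-1}\ge0\implies q_r\ge0. \tag{6}$$
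The lower bounds therefore also hold for a nonstrict version of Definition 2. Note that $q_1$ is a positive constant and that, for a constant $\ell$:
$$q_2(z_1)=\eta z_1^2+\ell z_1+\theta_2(0,z_1)\alpha_2(q_1). \tag{7}$$

Write $\partial_k=\partial/\partial z_k$. For $2\le i\le r-1$, define:
$$b_i=\partial_{i-1}q_i,\qquad U_i=\{q_1>0,\dots,q_i>0\}.$$
We regard $U_i$ as an open subset of $\{z_0=0\}$ in which $z_i,z_{i+1},\dots$ are free, and we let $U_1=\{z_0=0\}$.

Iterating $\partial_kD=D\partial_k+\partial_{k-1}$ gives, for $k\ge l$:
$$\partial_kD^l=\sum_{s=0}^l\binom ls D^s\partial_{k-l+s}. \tag{8}$$
By (3), $\partial_ih_i=\psi'(z_0)$ and $\partial_kh_i=0$ for $k>i$. Hence, on $z_0=0$, for $2\le i\le r-1$ and $l\ge1$:
$$D^lh_i=(b_i+l\eta z_1)\,z_{i+l-1}+\big(\text{a function of }z_1,\dots,z_{i+l-2}\big). \tag{9}$$

Our first lemma rests on the fact that later rates have no effect where $h_i$ vanishes to high order in time.

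**Lemma 2.** *Let $2\le i\le r-1$.*

1. *No point of $U_{i-1}$ has $D^lh_i=0$ for $0\le l<r-i$ and $D^{r-i}h_i<0$.*
2. *Let $0\le K<r-i$. If a point of $U_{i-1}$ has $D^lh_i=0$ for $0\le l\le K$, then $b_i+l\eta z_1=0$ there for some integer $l>K$.*

*Proof.* Suppose a point as in 1) exists. Take a polynomial curve with these derivatives at $t=0$. Along it, $h_i=ct^N/N!+O(t^{N+1})$ with $N=r-i$ and $c<0$. If $N\ge2$, then $\theta_{i+1}\alpha_{i+1}(h_i)=O(t^N)$ by smoothness, so:
$$h_{i+1}=ct^{N-1}/(N-1)!+O(t^N).$$
Repeating this gives $h_{r-1}=ct+O(t^2)$. At $t=0$ we obtain $h_i=\dots=h_{r-1}=0$ and $h_r=c<0$, contrary to (6).

If 2) fails, the slopes in (9) are nonzero for $l=K+1,\dots,r-i$. We can then choose $z_{i+K},\dots,z_{r-1}$ in turn to produce a point excluded by 1). ∎

The condition in 2) is analogous to resonance in the Frobenius method, since the equation $h_i=0$ is singular at $z_0=0$.

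### B. Unbounded Rates

We call a level $i\in\{2,\dots,r-1\}$ **forcing** if $\eta z_1(b_i+\eta z_1)>0$ at some point of $U_i$.

We will use the following elementary fact several times. If a smooth function $f(s)$ tends to $+\infty$ as $s\to+\infty$, then $f(s)>0$ and $f'(s)>0$ for some $s>0$.

**Lemma 3.** *If level $i$ is forcing, then each of $\theta_{i+1},\dots,\theta_r$ is unbounded.*

*Proof.* Fix $z_1,\dots,z_{i-1}$ as in the definition, let $\sigma$ be the sign of $\eta z_1$, and vary $z_i$. By (9):
$$q_{i+1}=(b_i+\eta z_1)z_i+\text{const}+\theta_{i+1}\alpha_{i+1}(q_i). \tag{10}$$
Here $\alpha_{i+1}(q_i)$ is a positive constant, so $q_{i+1}\to+\infty$ as $\sigma z_i\to+\infty$.

We claim that $q_{i+1}\ge0$ on this line. If $i+1=r$, this is (6). Otherwise, suppose that $q_{i+1}$ has a zero on the line, and take the zero with the largest $\sigma z_i$. There $\sigma b_{i+1}\ge0$, so $\sigma(b_{i+1}+l\eta z_1)>0$ for all $l\ge1$. This contradicts Lemma 2 with $K=0$, and the claim follows.

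Letting $\sigma z_i\to-\infty$ in (10) now shows that $\theta_{i+1}$ is unbounded. If $i+1<r$, the line also contains a point with $q_{i+1}>0$ and $\sigma b_{i+1}>0$. Thus level $i+1$ is forcing, and induction completes the proof. ∎

**Lemma 4.** *If $\eta=1$, then $\theta_3,\dots,\theta_r$ are unbounded. If $\eta=-1$, then $q_2\ge0$ everywhere, and so $\theta_2(0,z_1)$ grows at least quadratically.*

*Proof.* Let $\eta=1$ and $r\ge3$. By (7), some $z_1>0$ has $q_2>0$ and $b_2>0$. Hence level 2 is forcing and Lemma 3 applies.

Let $\eta=-1$. For $r=2$, the claim is (6). For $r\ge3$, note that $q_2(0)>0$. At a zero of $q_2$ closest to the origin we would have $z_1b_2\le0$, and thus $b_2-lz_1\ne0$ for all $l\ge1$. Lemma 2 excludes this. The growth of $\theta_2$ follows from (7). ∎

### C. Levels Five and Above

At a maximum, a large $\theta_2$ can keep many levels from being forcing. We show next that doing so creates a second obstruction, at zero velocity.

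**Proposition 1.** *If $\eta=-1$ and $5\le j\le r$, then $\theta_j$ is not constant.*

*Proof.* Suppose that $\theta_j$ is constant. By Lemma 3, no level $i\in\{2,\dots,j-1\}$ is forcing, that is, $z_1b_i\ge z_1^2$ on $U_i$. Since $U_i$ is open, $b_i$ vanishes on $U_i\cap\{z_1=0\}$. Therefore:
$$b_i=\kappa_iz_1\ \text{ on }U_i,\qquad\kappa_i\ge1\text{ smooth},\qquad 2\le i\le j-1. \tag{11}$$

For $4\le i\le r-1$, let $c_i=\partial_{i-2}q_i$. Suppose that $b_i=\kappa z_1$ on an open set, with $\kappa$ smooth. At points of that set with $z_1=0$, we have $D\partial_{i-1}h_i=\kappa z_2$ and $D^2\psi'=-z_2$. At such points, (8) and (9) give, for $l\ge1$:
$$\partial_{i+l-1}D^lh_i=0,\qquad\partial_{i+l-2}D^lh_i=c_i+l\Big(\kappa-\frac{l-1}2\Big)z_2. \tag{12}$$

*Step 1.* We show that for each $i=4,\dots,j-1$ there is a point of $U_i$ with:
$$z_1=0,\qquad z_2>0,\qquad c_i>0. \tag{13}$$
All evaluations in this step are at $z_0=z_1=0$. Since $q_2(0)>0$, (11) gives $Dh_2=z_2b_2=0$. Hence $q_3(0,z_2)>0$ for every $z_2$, and (11) applies at level 3:
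$$Dh_3=z_2\,\partial_1q_3(0,z_2),\qquad\partial_2\partial_1q_3=\partial_1b_3=\kappa_3\ge1.$$
It follows that $q_4(0,z_2,0)\ge Dh_3\to+\infty$ as $z_2\to+\infty$. This proves (13) for $i=4$.

Given (13) at level $i$, vary $z_{i-1}$. The functions $q_1,\dots,q_{i-1}$ do not change. Also $\partial_{i-1}q_i=b_i=0$ wherever $q_i>0$, so $q_i$ is constant and the whole line lies in $U_i$. Because $i-2\ge2$, we have $\partial_{i-1}c_i=\partial_{i-2}(\kappa_iz_1)=0$, so $c_i$ is constant too. By (12):
$$\partial_{i-1}Dh_i=c_i+\kappa_iz_2\ge c_i>0. \tag{14}$$
Thus $Dh_i$ increases from $-\infty$ to $+\infty$ along the line. If $i+1<j$, set $z_i=0$ and use $q_{i+1}\ge Dh_i$ to obtain (13) at level $i+1$.

*Step 2.* Consider the last line, with $i=j-1$. On it, $q_j-Dh_{j-1}=\theta_j\alpha_j(q_{j-1})$ is constant, so $q_j$ takes every real value. If $j=r$, this contradicts (6).

Let $j<r$, and fix $z_{j-2}$ so that $q_j=0$. By (14), $c_j=c_{j-1}+\kappa_{j-1}z_2>0$ there. Since $\theta_j$ is constant, (9) gives:
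$$b_j=b_{j-1}-z_1=\kappa z_1\ \text{ on }U_{j-1},\qquad\kappa:=\kappa_{j-1}-1\ge0.$$
At our point, $c_j$ and $\kappa$ do not depend on $z_{j-1},z_j,\dots$. Let $K=\lfloor\kappa\rfloor+1$, so that $\kappa<K\le2\kappa+1$. By (12), for $1\le l\le K$, the function $D^lh_j$ is affine in $z_{j+l-2}$ with positive slope, and does not depend on later variables.

If $K\ge r-j$, choosing $z_{j-1},\dots,z_{r-2}$ in turn produces a point excluded by part 1) of Lemma 2.

*Step 3.* If $K<r-j$, choose $z_{j-1},\dots,z_{j+K-2}$ in turn so that:
$$D^lh_j=0,\qquad0\le l\le K, \tag{15}$$
and set the later variables to zero. The Jacobian of (15) with respect to $(z_{j-2},\dots,z_{j+K-2})$ is triangular with positive diagonal. By the implicit function theorem, (15) has nearby solutions with $z_0=0$ and $z_1\ne0$. For small $z_1$, they lie in $U_{j-1}$ and still satisfy $\kappa<K$. Then:
$$b_j-lz_1=(\kappa-l)z_1\ne0\qquad\text{for all }l>K,$$
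contrary to part 2) of Lemma 2. ∎

Combining Lemma 4 with Proposition 1 gives the lower bound.

**Theorem 1** *(Necessary Rates):* *Let $\mathbf y^*$ be a critical point of $\psi$ with $\psi(\mathbf y^*)>0$. Every valid recursion (2) for (1) has the following properties.*

1. *If $\nabla^2\psi(\mathbf y^*)$ has a negative eigenvalue, then $\theta_2$ is unbounded and $\theta_i$ is nonconstant for $5\le i\le r$.*
2. *If $\nabla^2\psi(\mathbf y^*)$ has a positive eigenvalue, then $\theta_i$ is unbounded for $3\le i\le r$.*

## IV. Sufficient Decay Rates

We now attain these bounds. Throughout this section, Assumption 1 holds, $\theta_1\equiv1$, and $\alpha_i(s)=\gamma s$ for an arbitrary $\gamma>0$. Completing a square shows that, for $\delta>0$ and $w\in\mathbb R$:
$$p\ge\delta,\quad\theta=1+\frac{w^2}{\gamma^2\delta^2}\quad\implies\quad w+\gamma\theta p\ge\tfrac34\gamma\delta. \tag{16}$$

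### A. Rates at Levels Two and Above

When all these levels are available, a backstepping computation in the spirit of [9] suffices.

**Proposition 2.** *There are smooth rates $\theta_2,\dots,\theta_r$ for which (2) is valid and $\mathcal C$ is a safe set.*

*Proof.* We construct decompositions $h_i=p_i+\nabla\psi^\top\mathbf e_i$ in which $p_i$ and $\mathbf e_i-\mathbf z_i$ depend only on $\mathbf z_0,\dots,\mathbf z_{i-1}$, and $p_i\ge\delta_i>0$ whenever $\mathbf z_0\in\mathcal Y$.

Start with $\mathbf e_1=\mathbf z_1-\nabla\psi$ and $p_1=\|\nabla\psi\|^2+\gamma\psi$, which is positive on the compact set $\mathcal Y$. Given level $i$, let $w_i=Dp_i+\mathbf z_1^\top\nabla^2\psi\,\mathbf e_i$, and define $\theta_{i+1}$ from $w_i$ and $\delta_i$ by (16). The next decomposition is:
$$\mathbf e_{i+1}=D\mathbf e_i+\gamma\theta_{i+1}\mathbf e_i,\qquad p_{i+1}=w_i+\gamma\theta_{i+1}p_i\ge\tfrac34\gamma\delta_i.$$

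The equation $\mathbf e_r=\mathbf 0$ defines a smooth feedback with $h_r=p_r>0$ on a neighborhood of $\mathcal C$. This proves validity, and trajectories stay in $\mathcal C$ by Lemma 1. Along them, $\dot{\mathbf e}_i=-\gamma\theta_{i+1}\mathbf e_i+\mathbf e_{i+1}$ with $\theta_{i+1}\ge1$, so $\mathbf e_{r-1},\dots,\mathbf e_1$ are bounded. Since $\mathbf z_0\in\mathcal Y$, the state is bounded and exists for all time. ∎

### B. Jerk and Snap Example

Let $\psi=1-\|\mathbf y\|^2$. Write $\mathbf v=\dot{\mathbf y}$, $\mathbf a=\ddot{\mathbf y}$, $n=\|\mathbf y\|^2$, and $s=2\mathbf y^\top\mathbf v/\gamma$. For $k\in\{2,3,4\}$, define the polynomial:
$$\Theta_k(\mathbf y,\mathbf v)=\Big(1+\frac{k\|\mathbf v\|^2}{\gamma^2}\Big)(1+s+s^2+n)+s+s^2. \tag{17}$$
Since $1+s+s^2\ge\frac34$ and $1+2s+2s^2\ge\frac12$, we have:
$$\Theta_k\ge\frac12+\frac{3k}{4\gamma^2}\|\mathbf v\|^2. \tag{18}$$

**Proposition 3.** *Let $\psi=1-\|\mathbf y\|^2$ and $r\in\{2,3,4\}$. Take $\theta_2=\Theta_r$ and all other rates equal to one. Then $h_r\ge\gamma^r$ whenever $\mathbf y=\mathbf 0$, so (2) is valid.*

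*Proof.* We have $h_1=\gamma(1-s-n)$ and $Dh_1=-2\mathbf y^\top\mathbf a-2\|\mathbf v\|^2-\gamma^2s$. Moreover:
$$(1+s+s^2+n)(1-s-n)=1-s^3-2sn-s^2n-n^2,$$
$$(s+s^2)(1-s-n)=s-s^3-sn-s^2n.$$
Therefore:
$$h_2=-2\mathbf y^\top\mathbf a+(r-2)\|\mathbf v\|^2+\gamma^2+R,$$
where every monomial of $R$ has degree at least three in $\mathbf y$. In particular, $R$, $DR$, and $D^2R$ vanish at $\mathbf y=\mathbf 0$. Evaluating $h_r=(D+\gamma)^{r-2}h_2$ there gives:
$$h_r=\begin{cases}\gamma^2&r=2,\\ \gamma\|\mathbf v\|^2+\gamma^3&r=3,\\ 2\|\mathbf a+\gamma\mathbf v\|^2+\gamma^4&r=4.\end{cases}$$
Each expression is at least $\gamma^r$. ∎

The value $\Theta_4(\mathbf 0,\mathbf v)=1+4\|\mathbf v\|^2/\gamma^2$ coincides with the predefined rate proposed for the double integrator in [11, Sec. IV-B]. For $r=2$, any sufficiently large coefficient works. For $r=3,4$, there is no such freedom.

**Remark 1** *(Rigidity):* In the notation of Section III, let $\eta=-1$ and $r\in\{3,4\}$, and let $\theta_2$ be the only nonconstant rate of a valid recursion. Then $\ell=0$, and $q_2\ge0$ by Lemma 4.

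For $r=3$, $q_3$ is affine in $z_2$ with slope $b_2-z_1$, so (6) forces $b_2=z_1$. For $r=4$, $q_4$ is affine in $z_3$ with slope $b_2-2z_1$. This slope must vanish whenever $q_3(z_1,\cdot)$ takes a nonnegative value. That happens near $z_1=0$, because $q_3(0,0)>0$, and wherever $b_2\ne z_1$. By continuity, $b_2=2z_1$ everywhere. In both cases, (7) gives:
$$\theta_2(0,z_1)\alpha_2(q_1)=q_2(0)+\tfrac r2z_1^2.$$
Thus, at a nondegenerate maximum, a single successful rate is determined up to an additive constant.

### C. Constraints Whose Critical Points Are Maxima

**Proposition 4.** *Suppose that every critical point of $\psi$ in $\mathcal Y$ is a local maximum. Then there is a valid recursion with smooth rates in which $\theta_i\equiv1$ for all $i\in\{1,3,4\}$ with $i\le r$. If $m\ge2$, its set $\mathcal C$ is a safe set.*

*Proof.* *Validity.* Let $k=\min\{r,4\}$. By the Morse lemma [15, Lemma 2.2], each maximum $\mathbf y_j^*$ has a smooth chart $\boldsymbol\xi_j$ in which $\psi=\psi(\mathbf y_j^*)(1-\|\boldsymbol\xi_j\|^2)$. Take smooth cutoffs $\chi_j(\mathbf y)\in[0,1]$ that equal one near $\mathbf y_j^*$ and have disjoint compact supports inside these charts. Set:
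$$\theta_2=\sum_j\chi_j\,\Theta_k(\boldsymbol\xi_j,D\boldsymbol\xi_j)+\Big(1-\sum_j\chi_j\Big)(1+\|\mathbf z_1\|^2).$$
Near $\mathbf y_j^*$, the functions $h_0,\dots,h_k$ are those of Proposition 3, evaluated along $\boldsymbol\xi_j$ and multiplied by $\psi(\mathbf y_j^*)$. Hence $h_k\ge\delta_k>0$ whenever $\mathbf z_0$ is a critical point in $\mathcal Y$.

For $4\le i<r$, let $w_i=Dh_i-\nabla\psi^\top\mathbf z_{i+1}$, which depends only on $\mathbf z_0,\dots,\mathbf z_i$. Define $\theta_{i+1}$ from $w_i$ and $\delta_i$ by (16). Then $h_{i+1}\ge\delta_{i+1}:=\frac34\gamma\delta_i$ over the critical points, which proves (4).

*Safety.* All rates are at least $\frac12$, and (18) gives $\theta_2\ge c\|\mathbf z_1\|^2$ for some $c>0$. We will make $\theta_2$ large by moving quickly along level sets of $\psi$.

Every ascending gradient trajectory in $\mathcal Y$ converges to a maximum, and the basins are open in $\mathcal Y$. Thus the component containing $\mathbf y(0)$ has exactly one critical point $\mathbf y^*$. Write $\psi^*=\psi(\mathbf y^*)$. The flow of $\nabla\psi/\|\nabla\psi\|^2$ and the Morse lemma give smooth coordinates:
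$$\mathbf y=\Phi(h_0,\boldsymbol\sigma),\qquad-\varepsilon<h_0<\psi^*,\quad\boldsymbol\sigma\in\mathbb S^{m-1},$$
with $h_0=\psi(\mathbf y)$, that cover this component except for $\mathbf y^*$.

If $\mathbf y(0)=\mathbf y^*$, first apply a nonzero constant input for a short time. This keeps $h_r>0$ and moves $\mathbf y$ off $\mathbf y^*$, because $\mathbf y-\mathbf y^*$ is a nonzero polynomial in $t$. We may therefore assume that $\mathbf x(0)\in\mathcal C$ and $\Delta:=\psi^*-h_0(0)>0$.

Prescribe a smooth curve $\boldsymbol\sigma(t)$ whose derivatives up to order $r-1$ agree with the initial state, and impose $h_r\equiv1$. Since $\theta_i$ involves only derivatives of order below $i$, (5) recursively expresses $h_0^{(i)}$ as a smooth function of $(t,h_0,\dots,h_i)$. So (5) is a smooth differential equation for $(h_0,\dots,h_{r-1})$ on $\{-\varepsilon<h_0<\psi^*\}$. Its solution defines a trajectory of (1), is nonnegative, and satisfies:
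$$\sup_th_{i-1}\le\max\Big\{h_{i-1}(0),\ \frac2\gamma\sup_th_i\Big\}.$$
Hence $h_1,\dots,h_r\le M$ for a constant $M$ that does not depend on the choice of $\boldsymbol\sigma$. It remains to keep $h_0$ away from $\psi^*$.

Let $\tau=\Delta/(3M)$. Since $\dot h_0\le M$, we have $h_0\le\psi^*-2\Delta/3$ on $[0,\tau]$. For $t\ge\tau$, let $\boldsymbol\sigma$ follow a great circle at constant speed, which is possible because $m\ge2$. The derivative of $\Phi^{-1}$ is bounded on the compact region $0\le h_0\le\psi^*-\Delta/3$. Therefore, for any $\Lambda>0$, a sufficiently high speed ensures $\gamma\theta_2\ge\Lambda$ in that region. While the solution remains there, (5) gives:
$$h_1(t)\le Me^{-\Lambda(t-\tau)}+\frac M\Lambda,\qquad h_0(t)\le h_0(\tau)+\frac M\Lambda+\frac M{\gamma\Lambda}.$$
For large $\Lambda$, the last bound is below $\psi^*-\Delta/3$. The solution thus never leaves the region, and exists in $\mathcal C$ for all $t\ge0$. ∎

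## V. Application to Bounded Workspaces

The two preceding sections give the exact answer.

**Theorem 2** *(Exact Set of Levels):* *Consider (1) under Assumption 1, and define:*
$$J=\begin{cases}\{2\}\cup\{i\mid5\le i\le r\}&\text{if all critical points in }\mathcal Y\text{ are local maxima},\\ \{2,\dots,r\}&\text{otherwise}.\end{cases}$$
*Every valid recursion (2) has a nonconstant rate at each level in $J$. Conversely, there is a valid recursion with smooth rates, linear $\alpha_i$, and $\theta_i\equiv1$ for all $i\notin J$. If $m\ge2$ or $J=\{2,\dots,r\}$, it can be chosen so that $\mathcal C$ is a safe set. The least number of nonconstant rates is therefore $\max\{1,r-3\}$ in the first case and $r-1$ in the second.*

*Proof.* Part 1) of Theorem 1 applies at the maximum of $\psi$ on $\mathcal Y$. Part 2) applies at any nondegenerate critical point that is not a local maximum. Propositions 4 and 2 give the converse in the two cases. ∎

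**Corollary 1.** *For (1) under Assumption 1:*

1. *If $r\ge3$, no smooth $\alpha_1,\dots,\alpha_{r-1}$ make $\psi$ an OD-HOCBF.*
2. *A valid recursion with only one nonconstant rate exists if and only if $r=2$, or $r\in\{3,4\}$ and all critical points in $\mathcal Y$ are local maxima. That rate is $\theta_2$.*
3. *If some component of $\mathcal Y$ is not diffeomorphic to a closed ball, then exactly $r-1$ nonconstant rates are needed.*

*Proof.* An OD-HOCBF with $r\ge3$ has constant $\theta_2$, which gives 1). Statement 2) follows from the form of $J$. For 3), suppose that all critical points are maxima. Each component then contains exactly one, as shown in the proof of Proposition 4. Compact superlevel sets with no critical value between their levels are diffeomorphic [15, Thm. 3.1]. Within the component, those near the maximum are balls by the Morse lemma, so the component is a ball. ∎

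As an illustration, take the snap-controlled model ($r=4$, $m=3$) used in quadrotor trajectory generation [16]. In a spherical flight region described by $\psi=1-\|\mathbf y\|^2$, optimizing the last rate cannot give a valid recursion. The single predefined rate (17) does, and it yields a locally Lipschitz safety filter. If a spherical obstacle is removed from the interior of that region, every description satisfying Assumption 1 needs three state-dependent rates.

## VI. Conclusion

We determined which levels of the HOCBF recursion need state-dependent decay rates, for integrator chains with nondegenerate compact constraints. In this setting, relative degree two is the limit for the OD-HOCBFs of [11]. Relocating the rate reaches relative degree four when all critical points are maxima. Beyond four, each additional degree costs one more rate.

The lower bounds depend on their hypotheses. Constraints flattened near their critical points can satisfy the pointwise inequality with constant rates [4]. Rates with their own dynamics [13], [14], and rates $\theta_i$ that depend on $\mathbf y^{(i)}$, lie outside (2).

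The constructions assume unbounded inputs. For $m=1$ and $r\ge3$, we proved that the recursion of Proposition 4 is valid, but not that its set is control invariant for all time. For the filter of Lemma 1, invariance is established only on the interval of existence. Whether the fewest possible rates are compatible with a forward complete filter remains open.
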